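# Holomorphic Mixtures and Nonlinear Complex ICA Models: Separability, Identifiability and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear independent component analysis (ICA) has no unique solution for general mixing maps. We show that this difficulty disappears for complex sources and holomorphic mixing. Suppose that no source has a singular distribution, and that the mixing is a holomorphic embedding of a product domain containing the support of the sources. Then the model is separable, identifiable and unique if and only if no two sources are complex normal with the same circularity coefficient. This is exactly the separability condition found by Eriksson and Koivunen for linear mixing. No moments, smooth densities, temporal structure or auxiliary variables are needed. For mixing defined on all of $\mathbb C^m$, the sources are recovered up to order, location and complex scale, although these models approximate every distribution on $\mathbb C^m$. The results follow from a Darmois–Skitovich theorem for injective holomorphic maps. Examples show why its hypotheses are needed.

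## I. Introduction

Independent component analysis (ICA) [1] aims to recover independent source signals from observed mixtures when the mixing system is unknown. In communications and array processing the signals are complex valued, and the basic model is

$$\vec{\mathtt x}=A\vec{\mathtt s}. \tag{1}$$

Eriksson and Koivunen [2] proved that (1), with $A$ of full column rank, is separable precisely when no two sources are complex normal with equal circularity coefficients. They stressed that this is an effect of the complex operator structure: the same signals need not be separable under real-linear mixing in twice the dimension. Further results on linear models can be found in [3]–[5].

Much less is known about the nonlinear model

$$\vec{\mathtt x}=F(\vec{\mathtt s}). \tag{2}$$

For general smooth $F$ there are infinitely many essentially different solutions [6]. Many positive results therefore use time structure or auxiliary variables (see [7]). Without such information, one has to restrict the maps or the sources. Known cases include post-nonlinear mixtures [8] and conformal maps of real sources [6], [9]; conformal maps in $\mathbb R^d$ form a finite-dimensional family when $d\ge3$. Maps with orthogonal Jacobian columns are studied in [9], [10]. Larger classes have been handled for special sources, namely piecewise affine maps for Gaussian mixtures [11] and real analytic maps for densities with kinks [12].

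The closest precedents are the planar results of [6], [9]. There the mixing is a holomorphic function of one variable, whose real and imaginary parts are the two sources. Here there are $m\ge2$ complex sources, and the real and imaginary parts of each may be dependent. We know of no earlier separability theorem for holomorphic mixtures of such sources.

We prove that **the linear separability condition of [2] remains necessary and sufficient when matrices are replaced by arbitrary injective holomorphic maps.** The maps must be defined on a product domain containing the support of the sources. The only distributional assumption is that no source is singular with respect to area. The class of maps is infinite-dimensional. It contains all compositions of invertible matrices with coupling maps $(z,w)\mapsto(z,e^{f(z)}w+g(z))$, where $f$ and $g$ are entire.

The starting point is that the log-Jacobian of a holomorphic map is pluriharmonic, so the complex Hessian of a log-density transforms as a tensor. In complex geometry this tensor is, up to sign, the Ricci form of a volume form. Our local computation with it is an elementary counterpart of the uniqueness of the de Rham decomposition [13]. Real Hessians were used for linear ICA in [14], and the curvature of a metric built from signal velocities was used for nonlinear separation in [15].

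A local argument cannot prove the theorem, because the local equations have non-normal solutions. These are excluded by combining integrability with Picard's theorems. Cartan's theorem on automorphisms of products of bounded domains (see [17]) does not apply either: our domains may be unbounded, and the images need not be products.

Section II develops the required properties of holomorphic maps and states the Darmois–Skitovich theorem for them. Section III derives the conditions for separability, identifiability and uniqueness, and Section IV concludes. The main proof is given in the appendices.

## II. Holomorphic Maps of Complex Random Vectors

### A. Notation

Random variables (r.v.s) and random vectors are set in typewriter font, and $\jmath=\sqrt{-1}$. An r.v. is *complex normal* if its real and imaginary parts are jointly normal. Its *circularity coefficient* is $|\mathrm E(\mathtt s-\mathrm E\mathtt s)^2|/\mathrm E|\mathtt s-\mathrm E\mathtt s|^2$.

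We call a complex r.v. *planar* if its distribution has a nonzero absolutely continuous part with respect to Lebesgue measure on $\mathbb C$. Every r.v. with a density is planar. Supports are closed subsets of $\mathbb C$. The notation $|E|$ and the abbreviation "a.e." refer to Lebesgue measure.

A *product domain* is a set $\Omega=\Omega_1\times\dots\times\Omega_m$, where each $\Omega_k\subset\mathbb C$ is open and connected. A *slice* is a set $\{z\in\Omega:z_k=a\}$. For a holomorphic map $H=(H_1,\dots,H_m):\Omega\to\mathbb C^m$ we write

$$M_{ik}=\partial H_i/\partial z_k,\qquad J=\det M,\qquad \nabla H_i=(M_{i1},\dots,M_{im})^T .$$

The $k$th unit vector is $e_k$, and $^*$ denotes the conjugate transpose.

The map $H$ is *trivial* if $H_i(z)=h_i(z_{\pi(i)})$ for a permutation $\pi$ and injective holomorphic functions $h_i$. An injective entire function of one variable is affine. Hence the trivial maps on $\mathbb C^m$ are the maps $\Lambda Pz+c$, with $\Lambda$ nonsingular diagonal and $P$ a permutation matrix.

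The following standard facts are used.

- An injective holomorphic $H:\Omega\to\mathbb C^m$ is biholomorphic onto an open set [17]. Its real Jacobian determinant is $|J|^2>0$.
- A real analytic function on a domain that vanishes on a set of positive measure vanishes identically.
- A nonconstant entire function omits at most one value. A transcendental entire function of one variable takes every value, with at most one exception, infinitely often (Picard).

We also need two results of [2]. Let $\vec{\mathtt s}$ have independent nondegenerate components, let $A$ be a nonsingular complex matrix, and suppose that $A\vec{\mathtt s}$ has independent components.

- **(L1)** If column $k$ of $A$ has two nonzero entries, then $\mathtt s_k$ is complex normal [2, Theorem 4].
- **(L2)** If no two components of $\vec{\mathtt s}$ are complex normal with the same circularity coefficient, then $A=\Lambda P$ [2, Theorem 6].

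### B. The complex Hessian of a log-density

Let $H$ be injective and holomorphic. If $\vec{\mathtt s}$ and $H(\vec{\mathtt s})$ have independent components with densities $p_k$ and $q_i$, then

$$\prod_{k=1}^m p_k(z_k)=|J(z)|^2\prod_{i=1}^m q_i(H_i(z))\qquad\text{for a.e. }z\in\Omega. \tag{3}$$

Where the densities are positive, $u_k=\log p_k$ and $v_i=\log q_i$ satisfy

$$\sum_k u_k(z_k)=\sum_i v_i(H_i(z))+\log|J(z)|^2. \tag{4}$$

The *complex Hessian* of $f$ is the matrix $\mathcal Lf=[\partial^2f/\partial z_k\partial\bar z_l]$. In one variable we write it as $\partial\bar\partial f$. For holomorphic $g$,

$$\mathcal L(v\circ g)=(\partial\bar\partial v)(g)\,\nabla g\,(\nabla g)^*,\qquad \mathcal L\log|g|=0\ \text{ where }g\neq0 .$$

Define

$$\alpha_k=\partial\bar\partial u_k,\qquad \beta_i=\partial\bar\partial v_i,\qquad \rho_k=\partial\bar\partial\log|\alpha_k|,\qquad \sigma_i=\partial\bar\partial\log|\beta_i| .$$

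**Lemma 1.** *Suppose that (4) holds on a polydisc $B$, with real $C^4$ functions $u_k,v_i$. Then*

$$\operatorname{diag}(\alpha_k(z_k))=M^T\operatorname{diag}(\beta_i(H_i))\,\overline M. \tag{5}$$

*If these matrices are nonsingular throughout $B$, then for every pair $(i,k)$ with $M_{ik}\not\equiv0$,*

$$\rho_k(z_k)\,e_ke_k^T=\sigma_i(H_i)\,\nabla H_i(\nabla H_i)^*\qquad\text{on }B. \tag{6}$$

*Proof.* Applying $\mathcal L$ to (4) gives (5). Multiply (5) on the left by $(M^T)^{-1}$. The $(i,k)$ entry of the result is

$$(M^{-1})_{ki}\,\alpha_k(z_k)=\beta_i(H_i)\,\overline{M_{ik}} .$$

On the dense open set where $M_{ik}\neq0$ it follows that

$$\log|\alpha_k(z_k)|-\log|\beta_i(H_i)|=\log|M_{ik}|-\log|(M^{-1})_{ki}| .$$

The operator $\mathcal L$ annihilates the right side. This gives (6) on a dense set, and then on $B$ by continuity. ∎

### C. Darmois–Skitovich theorem for holomorphic maps

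**Theorem 1 (Holomorphic Darmois–Skitovich).** *Let $\mathtt s_1,\dots,\mathtt s_m$ be independent planar r.v.s, and let $\Omega$ be a product domain containing the support of $\vec{\mathtt s}$. Let $H:\Omega\to\mathbb C^m$ be injective and holomorphic, and suppose that $H(\vec{\mathtt s})$ has independent components. Then, after renumbering the variables and the components,*

$$H(z)=\bigl(h_1(z_1),\dots,h_d(z_d),\;Ay+b\bigr),\qquad y=(z_{d+1},\dots,z_m)^T, \tag{7}$$

*for some $0\le d\le m$. Here the $h_k$ are injective, $A$ is a constant nonsingular matrix, $b$ is a constant vector, and $\Omega_k=\mathbb C$ for $k>d$. If two components of $H$ depend on $z_k$, then $\mathtt s_k$ is complex normal.*

*Sketch of the proof.* Appendix II contains the full argument. Equation (3) forces the densities of mixed variables to be positive and real analytic away from exceptional points. Picard's theorem leaves at most one such point for each output. Integrability then shows that the matrices in (5) are nonsingular somewhere. By Lemma 1, $H$ becomes linear there after a change of each coordinate separately. The source coordinate changes extend to entire functions, and a second use of integrability shows that they are affine.

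The following examples explain the hypotheses.

**Example 1.** Let the distribution of $\mathtt s_2$ be rotation invariant. The real analytic diffeomorphism $(z_1,\,e^{\jmath\operatorname{Re}z_1}z_2)$ preserves the distribution of $\vec{\mathtt s}$ for every $\mathtt s_1$. Thus holomorphy cannot be weakened to real analyticity. If $\mathtt s_1$ is real valued, the holomorphic automorphism $(z_1,\,e^{\jmath z_1}z_2)$ has the same effect. Thus a single source that is not planar can invalidate the theorem.

**Example 2.** Let $\mathtt s_1,\mathtt s_2$ be the principal square roots of two independent standard circular normal r.v.s. The map $(z_1^2+z_2^2,\,z_1^2-z_2^2)$ is injective on the product of the open right half-planes, and its outputs are independent. This domain has probability one but does not contain the support.

**Example 3.** For $a,b>0$ with $a+b<1$, let $\mathcal B(a,b)$ be the distribution on $\mathbb C$ with density proportional to $|z|^{2a-2}|1-z|^{2b-2}$. Take independent $\mathtt s_1\sim\mathcal B(a,b+c)$ and $\mathtt s_2\sim\mathcal B(b,c)$, where $a,b,c>0$ and $a+b+c<1$. The density of $(\mathtt x_1,\mathtt x_2)=(\mathtt s_1,(1-\mathtt s_1)\mathtt s_2)$ is proportional to

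$$|x_1|^{2a-2}\,|x_2|^{2b-2}\,|1-x_1-x_2|^{2c-2}.$$

Reversing this computation with the two coordinates interchanged shows that $\mathtt x_2$ and $\mathtt x_1/(1-\mathtt x_2)$ are independent. Hence the birational map

$$\Bigl((1-z_1)z_2,\ \frac{z_1}{1-(1-z_1)z_2}\Bigr)$$

preserves the independence of two non-normal sources with full support. This is a complex version of a known property of beta distributions (see [18]). It shows that poles cannot be allowed, and that Theorem 1 is a global statement.

## III. Holomorphic ICA Models

### A. Definitions and problem statement

A *holomorphic ICA model* is the model (2) with the following assumptions. The sources $\mathtt s_1,\dots,\mathtt s_m$, $m\ge2$, are independent and planar. A product domain $\Omega$ contains the support of $\vec{\mathtt s}$. The map $F$ is biholomorphic from $\Omega$ onto a complex submanifold $\mathcal M$ of an open subset of $\mathbb C^p$. When $p=m$, the last assumption just says that $F$ is injective and holomorphic.

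A *representation* of $\vec{\mathtt x}$ is a pair $(G,\vec{\mathtt r})$ that satisfies these assumptions with the same $\mathcal M$, and for which $G(\vec{\mathtt r})$ is distributed as $\vec{\mathtt x}$. Adapting the terms of [2], we call the model

1. *separable* if $W\circ F$ is trivial for every injective holomorphic $W:\mathcal M\to\mathbb C^m$ such that $W(\vec{\mathtt x})$ has independent components;
2. *identifiable* if $G^{-1}\circ F$ is trivial for every representation $(G,\vec{\mathtt r})$;
3. *unique* if it is identifiable and, in every representation, $\vec{\mathtt r}$ is distributed as the image of $\vec{\mathtt s}$ under a trivial map.

Holomorphic models can approximate any distribution, even when the sources are fixed.

**Theorem 2.** *Let $m\geq 2$ and let $\mathtt s_1$ have a density. The distributions of $F(\vec{\mathtt s})$, where $F$ ranges over the polynomial automorphisms of $\mathbb C^m$, are weakly dense in the probability measures on $\mathbb C^m$.*

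*Proof.* It suffices to approximate a measure with masses $\pi_n$ at finitely many points $w^n$ whose second coordinates are distinct. Cut $\mathbb C$ into vertical strips that have probabilities $\pi_n$ for $\mathtt s_1$. In the interior of each strip choose a closed rectangle $K_n$, so that the total probability of the rectangles exceeds $1-\varepsilon$.

Given $\delta>0$, Runge's theorem provides polynomials $R_2,\dots,R_m$ with $|R_k-w^n_k|<\delta$ on $K_n$. Let $Q$ be a fixed polynomial with $Q(w^n_2)=w^n_1$ for all $n$. Put

$$F_k(z)=\delta z_k+R_k(z_1)\quad(k\ge2),\qquad F_1(z)=\delta z_1+Q(F_2(z)).$$

This is a polynomial automorphism. As $\delta\to0$, $F(z)\to w^n$ whenever $z_1\in K_n$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### B. Separability

**Theorem 3 (Separability).** *A holomorphic ICA model is separable if and only if*

**(N)** *no two sources are complex normal with the same circularity coefficient.*

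*If (N) holds and $\Omega=\mathbb C^m$, every injective holomorphic $W:\mathcal M\to\mathbb C^m$ with independent outputs satisfies $W(\vec{\mathtt x})=\Lambda P\vec{\mathtt s}+c$.*

*Proof.* Assume (N). By Theorem 1, $H=W\circ F$ has the form (7). By (L2), the matrix $A$ in (7) is a scaled permutation. Hence $H$ is trivial. The last assertion follows from the form of the trivial maps on $\mathbb C^m$.

Conversely, suppose that $\mathtt s_1$ and $\mathtt s_2$ are complex normal with circularity coefficient $\lambda$. They are planar, so their supports equal $\mathbb C$, and $\Omega_1=\Omega_2=\mathbb C$. After complex affine changes of $z_1$ and $z_2$, each has independent centered real and imaginary parts with variances $(1+\lambda)/2$ and $(1-\lambda)/2$. The map

$$(z_1,z_2)\mapsto\tfrac1{\sqrt2}(z_1+z_2,\;z_1-z_2)$$

then preserves their joint distribution, as in [2, Example 1]. We obtain a nontrivial automorphism $T$ of $\Omega$ that preserves the distribution of $\vec{\mathtt s}$. The map $W=T\circ F^{-1}$ violates separability. ∎

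In particular, normal sources with distinct circularity coefficients below one remain separable under nonlinear holomorphic mixing. For many smooth densities, the condition on the support is unnecessary.

**Corollary 1.** *Let the independent r.v.s $\mathtt s_k$ have densities and take values in domains $\Omega_k$, which need not contain their supports. Suppose that each density is positive and $C^4$ near a point $a_k\in\Omega_k$ at which $\alpha_k\neq0$ and $\rho_k\neq0$. Then every injective holomorphic $H:\Omega\to\mathbb C^m$ with independent outputs is trivial.*

*Proof.* By (3), the product of the output densities agrees a.e. near $H(a)$ with a positive $C^4$ function. Each factor therefore has a positive $C^4$ version there, and Lemma 1 applies near $a$. Given $i$, choose $k$ with $M_{ik}\not\equiv0$. The left side of (6) is nonzero, so $\nabla H_i$ is collinear with $e_k$ near $a$. By the identity theorem, $H_i$ depends only on $z_k$. Injectivity now makes $H$ trivial. ∎

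**Remark 1.** The same computation gives a pointwise analogue of the strong-uncorrelating transform of [2]. Let $p=m$ and $W=F^{-1}$, and suppose that $\vec{\mathtt x}$ has a smooth positive density $f$. Put $L=\mathcal L\log f$, and put $R=\mathcal L\log|\det L|$ where $L$ is nonsingular. If $W'$ is the complex Jacobian matrix of $W$, then

$$L=W'^T\operatorname{diag}(\alpha_k(W_k))\overline{W'},\qquad R=W'^T\operatorname{diag}(\rho_k(W_k))\overline{W'} .$$

Thus the gradients $\nabla W_k$ are eigenvectors of $RL^{-1}$, with eigenvalues $(\rho_k/\alpha_k)(W_k)$. Wherever these eigenvalues are distinct, the demixing directions are obtained from $f$ by one eigendecomposition.

### C. Identifiability

**Theorem 4 (Identifiability).** *A holomorphic ICA model is identifiable if and only if (N) holds.*

*Proof.* Assume (N), and let $(G,\vec{\mathtt r})$ be a representation. Then $G^{-1}(\vec{\mathtt x})$ has independent components, so $G^{-1}\circ F$ is trivial by Theorem 3. If (N) fails, take $T$ from the proof of Theorem 3. Then $(F\circ T^{-1},\vec{\mathtt s})$ is a representation that violates identifiability. ∎

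### D. Uniqueness

For globally defined mixing, neither $\mathcal M$ nor the number of sources has to be known.

**Theorem 5 (Uniqueness).**

*(i) A holomorphic ICA model is unique if and only if (N) holds.*

*(ii) Let $F:\mathbb C^m\to\mathbb C^p$ and $G:\mathbb C^n\to\mathbb C^p$ be holomorphic embeddings with closed images. Let $\vec{\mathtt s}$ and $\vec{\mathtt r}$ have independent planar components, with $\vec{\mathtt s}$ satisfying (N). If $F(\vec{\mathtt s})$ and $G(\vec{\mathtt r})$ have the same distribution, then $n=m$ and $F(z)=G(\Lambda Pz+c)$, and $\vec{\mathtt r}$ is distributed as $\Lambda P\vec{\mathtt s}+c$.*

*Proof.* (i) In every representation, $\vec{\mathtt r}$ is distributed as $(G^{-1}\circ F)(\vec{\mathtt s})$. The claim follows from Theorem 4.

(ii) The set $F^{-1}(G(\mathbb C^n))$ is an analytic subset of $\mathbb C^m$ that contains $\vec{\mathtt s}$ almost surely. The sources are planar, so this set has positive measure and therefore equals $\mathbb C^m$. By symmetry, $F$ and $G$ have the same image. Hence $n=m$, and Theorem 4 applies. ∎

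## IV. Conclusion

For planar sources, passing from linear to holomorphic mixing creates no new obstruction to separation. Separability, identifiability and uniqueness are all equivalent to the absence of two normal sources with the same circularity coefficient.

The results concern exact distributions. By Theorem 2, the source distributions do not depend weakly continuously on the observed distribution, so error bounds for estimators will need quantitative restrictions on the mixing. Non-injective maps, including mixtures with more sources than sensors, are not treated here. Example 1 shows that some singular sources must be excluded, and it remains open which of them can be admitted.

## Appendix I. Auxiliary Lemmas

The first lemma passes from measurability to continuity. Arguments of this kind are familiar in the theory of functional equations [16]. Here we also need strict positivity.

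**Lemma 2.** *Let $m\ge2$, and let $H$ be injective and holomorphic on a product domain $\Omega$. Suppose that (3) holds for finite nonnegative Borel functions, and that no $p_l$ vanishes a.e. on $\Omega_l$. Fix $k$, and assume that no $H_i$ is constant on any slice $\{z_k=a\}$, $a\in\Omega_k$. Then $p_k$ agrees a.e. on $\Omega_k$ with a positive continuous function.*

*Proof.* Take $k=1$ and write $z=(t,y)$. Choose a compact set $K\subset\Omega_2\times\dots\times\Omega_m$ of positive measure on which $\prod_{l\ge2}p_l$ is positive.

We first show that, for every finite Borel function $q$ and every $i$, the function $q(H_i(t,\cdot))$ depends continuously on $t$ in the sense of convergence in measure on $K$. Fix $a\in\Omega_1$ and $\varepsilon>0$. The function $H_i(a,\cdot)$ is not constant, so its critical set is null. Choose a compact $K_\varepsilon\subset K$ that avoids this set and satisfies $|K\setminus K_\varepsilon|<\varepsilon$.

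Near each point of $\{a\}\times K_\varepsilon$, the functions $t$, $H_i$ and $m-2$ of the entries of $y$ form a coordinate system. A finite covering and a change of variables give a constant $C$ such that

$$|\{y\in K_\varepsilon:H_i(t,y)\in E\}|\le C|E|$$

for all Borel sets $E\subset\mathbb C$ and all $t$ near $a$. By Lusin's theorem, $q$ equals a continuous function $\tilde q$ outside a set of measure less than $\varepsilon/C$. Replacing $q$ by $\tilde q$ at the two parameter values $t$ and $a$ affects a subset of $K$ of measure at most $3\varepsilon$. Moreover, $\tilde q(H_i(t,\cdot))\to\tilde q(H_i(a,\cdot))$ uniformly on $K$ as $t\to a$. This proves the claim.

Apply the claim to each $q_i$ and to the indicator of $\{q_i>0\}$. It follows that both

$$S(t,y)=\frac{|J(t,y)|^2\prod_iq_i(H_i(t,y))}{\prod_{l\ge2}p_l(z_l)}$$

and the indicator of $\{S(t,y)>0\}$ are continuous in $t$, in measure on $K$.

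For a.e. $t$, the function $S(t,\cdot)$ equals the constant $p_1(t)$ a.e. A limit in measure of constants is constant. Hence, for every $t$, $S(t,\cdot)$ equals a constant $\tilde p(t)$ a.e., and $\tilde p$ is continuous. The indicator of $\{\tilde p>0\}$ is continuous as well. Since $\Omega_1$ is connected and $p_1$ does not vanish a.e., $\tilde p$ is positive everywhere. ∎

**Lemma 3.** *Let $g_1,\dots,g_N$ be holomorphic near $z^0$, with nonzero gradients. Suppose that $\nabla g_1(z^0)$ is not collinear with $\nabla g_n(z^0)$ for any $n>1$. If the functions $f_n$ are continuous and $\sum_nf_n\circ g_n$ is real analytic near $z^0$, then $f_1$ is real analytic near $g_1(z^0)$.*

*Proof.* We use three standard properties of the analytic wave front set $WF_A$, which is a set of nonzero real covectors [19, Sections 8.4 and 8.5]:

- A function is real analytic near a point exactly when its $WF_A$ has no element over that point.
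- $WF_A(f+f')\subset WF_A(f)\cup WF_A(f')$.
- If $g$ is a real analytic submersion, $WF_A(f\circ g)$ is contained in the pullback of $WF_A(f)$ by $g$.

By the third property, the part of $WF_A(f_n\circ g_n)$ over $z^0$ lies in the plane

$$V_n=\{\operatorname{Re}(c\,dg_n(z^0)):c\in\mathbb C\}.$$

By the first two, the part of $WF_A(f_1\circ g_1)$ over $z^0$ also lies in $\bigcup_{n>1}V_n$. The hypothesis gives $V_1\cap V_n=\{0\}$ for $n>1$, so this part is empty. Thus $f_1\circ g_1$ is real analytic near $z^0$. Composing with a local right inverse of $g_1$ finishes the proof. ∎

Call $b\in\mathbb C$ an *exceptional value* of an entire function $f$ on $\mathbb C^m$ if $f^{-1}(b)$ is a union of slices. The empty union is allowed.

**Lemma 4.** *An entire function that depends on at least two variables has at most one exceptional value.*

*Proof.* Suppose first that $f$ has two distinct exceptional values, both attained. Their preimages are disjoint, whereas slices belonging to different variables intersect. Hence all slices in the two preimages belong to one variable $z_k$. On every other slice $\{z_k=a\}$, the function $f$ omits both values, so it is constant there by Picard's theorem. Thus $f$ depends only on $z_k$, a contradiction.

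Now suppose that $b\ne b'$ are exceptional and that $b'$ is omitted. Write $f=b'+e^g$ with $g$ entire. On each slice in $f^{-1}(b)$, the function $g$ takes values in a discrete set and is therefore constant. Hence all the logarithms of $b-b'$ are exceptional values of $g$. By Picard's theorem at least two of them are attained. This contradicts the first part, applied to $g$. ∎

## Appendix II. Proof of the Holomorphic Darmois–Skitovich Theorem

We prove a statement about equation (3) in which the functions need not be normalized. This allows induction on the dimension.

**Lemma 5.** *Let $H:\Omega\to\mathbb C^m$ be injective and holomorphic on a product domain. Let $p_k,q_i$ be finite nonnegative integrable Borel functions on $\mathbb C$ that satisfy (3). Suppose that each measure with density $p_k$ is nonzero and has its support in $\Omega_k$. Then $H$ has the form (7), with $\Omega_k=\mathbb C$ for $k>d$. In particular, $H$ is affine if $\Omega=\mathbb C^m$.*

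*Proof.* The last assertion follows from (7), because injective entire functions of one variable are affine. We prove (7) by induction on $m$. The case $m=1$ is immediate, so let $m\ge2$.

Call the variable $z_k$ *isolated* if some $H_i$ depends only on $z_k$. If $z_k$ is not isolated, define

$$Z_k=\{a\in\Omega_k:\ \text{some }H_i\text{ is constant on the slice }z_k=a\}.$$

For each $i$ there is then an $l\neq k$ with $M_{il}\not\equiv0$. Freeze the variables other than $z_k$ so that this function does not vanish identically in $z_k$. The set $Z_k$ lies in the union of the zero sets of the $m$ functions obtained in this way. Hence $Z_k$ is closed and discrete in $\Omega_k$, and $\Omega_k\setminus Z_k$ is connected.

Apply Lemma 2 with $\Omega_k\setminus Z_k$ in place of $\Omega_k$. After a change on a null set, $p_k$ is positive and continuous on $\Omega_k\setminus Z_k$. Its support therefore contains $\Omega_k$, and by hypothesis it equals $\Omega_k$. The set $\Omega_k$ is thus both open and closed, so

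$$\Omega_k=\mathbb C\quad\text{whenever }z_k\text{ is not isolated}. \tag{8}$$

### Case A: no variable is isolated

Here $\Omega=\mathbb C^m$, and every $H_i$ depends on at least two variables. We show that $H$ is affine. By Lemma 4, after translating $H_i$ and $q_i$, we may assume that no nonzero value is exceptional for $H_i$.

**Step 1. Each $q_i$ has a positive real analytic version on $\mathbb C\setminus\{0\}$.**

Fix $i$ and $b\neq0$. The smooth hypersurface $H_i^{-1}(b)$ has a connected component $Y$ that is not a slice. No $z_k$ is constant on $Y$, since otherwise $Y$ would be open and closed in a slice. No $H_l$ with $l\neq i$ is constant on $Y$, since $J\neq0$. By Baire's theorem there is a point $z^0\in Y$ such that:

- $z^0_k\notin Z_k$ for every $k$;
- $H_l(z^0)\neq0$ for every $l$;
- every $z_k$, restricted to $Y$, has nonzero differential at $z^0$.

The last condition says that $\nabla H_i(z^0)$ is collinear with no $e_k$. It also says that each component of $H^{-1}(w)$ has, at $H(z^0)$, a nonzero derivative with respect to some $w_l$, $l\ne i$.

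On a small polydisc about $H(z^0)$, equation (3) holds for $H^{-1}$ with the roles of the $p_k$ and $q_i$ exchanged, and both sides are positive a.e. Lemma 2 gives a positive continuous version of $q_i$ near $b$. These local versions agree on overlaps. We may therefore assume that every $q_i$ is positive and continuous on $\mathbb C\setminus\{0\}$.

Equation (4) now holds at every point near $z^0$, and all its terms are continuous. The term $\log|J|^2$ is real analytic. Also, $\nabla H_i(z^0)$ is collinear with no $e_k$ and with no $\nabla H_l(z^0)$, $l\neq i$. By Lemma 3, $v_i$ is real analytic near $b$.

**Step 2. The complex Hessians are nonsingular on some polydisc.**

Suppose that $\beta_i\equiv0$ on $\mathbb C\setminus\{0\}$. Then $v_i$ is harmonic there, so its mean over the circle $|w|=r$ has the form $a\log r+c$. Jensen's inequality gives

$$\int_{\mathbb C}q_i\ \ge\ 2\pi e^c\int_0^\infty r^{a+1}\,dr=\infty,$$

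which is a contradiction. By analyticity, the zeros of $\beta_i$, together with the origin, form a closed nowhere dense set.

Each $H_i$ is an open map. Hence there is a polydisc $B=B_1\times\dots\times B_m$ on which $z_k\notin Z_k$, $H_i\neq0$ and $\beta_i(H_i)\neq0$ for all $k$ and $i$. Equation (4) shows that $u_k$ is real analytic on $B_k$. Both parts of Lemma 1 therefore apply on $B$.

**Step 3. The map is locally linear in suitable coordinates.**

For each pair $(i,k)$, the vectors $\nabla H_i$ and $e_k$ are not collinear on a dense subset of $B$. On that subset the two rank-one matrices in (6) are linearly independent. Every row and every column of $M$ contains an entry that is not identically zero. It follows from (6) that $\rho_k=0$ on $B_k$ and $\sigma_i=0$ on $H_i(B)$, for all $k$ and $i$.

Thus $\log|\alpha_k|$ and $\log|\beta_i|$ are harmonic. After shrinking $B$, we can write

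$$\alpha_k=\pm|\gamma_k|^2,\qquad \beta_i=\pm|\varphi_i|^2,$$

where $\gamma_k$ and $\varphi_i$ are holomorphic and zero-free on discs. Define the holomorphic nonsingular matrix $U$ by

$$\varphi_i(H_i)\,M_{ik}=U_{ik}\,\gamma_k(z_k). \tag{9}$$

Equation (5) becomes $U^TD'\overline U=D$, where $D$ and $D'$ are constant diagonal matrices with entries $\pm1$. Consequently $\overline U=D'(U^T)^{-1}D$ is also holomorphic, and so $U$ is constant.

Every row of $U$ has at least two nonzero entries, because no variable is isolated. The same holds for every column. Indeed, if $U_{ik}$ were the only nonzero entry of column $k$, the $(k,l)$ entry of $U^TD'\overline U=D$ would give $U_{il}=0$ for all $l\neq k$.

**Step 4. The $\gamma_k$ extend to zero-free entire functions.**

By (9), for all $i,k,l$,

$$U_{il}\,\gamma_l(z_l)\,M_{ik}(z)=U_{ik}\,\gamma_k(z_k)\,M_{il}(z)\qquad\text{on }B. \tag{10}$$

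Given $k$, choose $i$ and $l\neq k$ with $U_{ik}U_{il}\neq0$. Freeze all variables except $z_k$ at a point of $B$. Then (10) expresses $\gamma_k$ as a quotient of entire functions, whose denominator is nonzero on $B_k$ by (9). Thus every $\gamma_k$ extends meromorphically to $\mathbb C$, and (10) holds on $\mathbb C^m$ as an identity of meromorphic functions.

Let $a\in\mathbb C$, and take a point $z$ with $z_k=a$ and $z_l\in B_l$ for $l\neq k$.

- Suppose that $\gamma_k(a)=0$. For each $i$, choose $l\neq k$ with $U_{il}\neq0$. Then (10) gives $M_{ik}(z)=0$. Thus column $k$ of $M(z)$ vanishes.
- Suppose that $a$ is a pole of $\gamma_k$. Dividing (10) by $\gamma_k$ gives $M_{il}(z)=0$ whenever $U_{ik}\neq0$ and $l\neq k$. Thus at least two rows of $M(z)$ are multiples of $e_k^T$.

Both conclusions contradict $J(z)\neq0$. Hence $\gamma_k$ is entire and zero-free.

By (10), at every point of $\mathbb C^m$,

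$$\nabla H_i(z)\ \text{ is a nonzero multiple of }\ \bigl(U_{i1}\gamma_1(z_1),\dots,U_{im}\gamma_m(z_m)\bigr)^T. \tag{11}$$

This vector has at least two nonzero entries, so all the sets $Z_k$ are empty. Every slice therefore contains a point at which all the $H_i$ are nonzero. Using (4) and Step 1 near such points, we conclude that each $u_k$ is real analytic on all of $\mathbb C$.

**Step 5. The $\gamma_k$ are constant.**

Let $g_k$ be an entire primitive of $\gamma_k$, and let $f_i$ be a local primitive of $\varphi_i$. Shrink $B$ so that $\zeta_k=g_k(z_k)$ are coordinates on $B$ and each $f_i$ is injective on $H_i(B)$. By (9), the constants of integration can be chosen so that $f_i(H_i(z))=(U\zeta)_i$. Define $\tilde u_k$ and $\tilde v_i$ locally by

$$\tilde u_k\circ g_k=u_k-\log|\gamma_k|^2,\qquad \tilde v_i\circ f_i=v_i-\log|\varphi_i|^2 .$$

Taking determinants in (9) and substituting into (4) gives

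$$\sum_l\tilde u_l(\zeta_l)=\sum_i\tilde v_i\bigl((U\zeta)_i\bigr)+\log|\det U|^2. \tag{12}$$

Fix $k$ and arbitrary $c_1,\dots,c_m\in\mathbb C$. Row $i$ of $U$ has a nonzero entry outside column $k$. Hence there is a vector $\xi^i\in\mathbb C^m$ with $\xi^i_k=c_i$ and $(U\xi^i)_i=0$.

Differentiate (12) successively in the real directions $\xi^1,\dots,\xi^m$. The right side becomes zero. The left side remains a sum of functions of separate variables, so each summand is constant. In particular, the derivative of $\tilde u_k$ in the directions $c_1,\dots,c_m$ is constant. Thus $\tilde u_k$ is a real polynomial $\mathcal P_k$ in $\operatorname{Re}\zeta_k$ and $\operatorname{Im}\zeta_k$.

By the real analyticity established in Step 4,

$$p_k(z)=|g_k'(z)|^2\exp\mathcal P_k(g_k(z))\qquad\text{for all }z\in\mathbb C.$$

Let $N_k(\zeta)$ be the number of solutions of $g_k(z)=\zeta$. The change of variables formula gives

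$$\int_{\mathbb C}N_k(\zeta)\,e^{\mathcal P_k(\zeta)}\,d\zeta=\int_{\mathbb C}p_k<\infty ,$$

where $d\zeta$ denotes area. Hence $N_k$ is finite a.e., and Picard's theorem shows that $g_k$ is a polynomial. Its derivative $\gamma_k$ has no zeros and is therefore constant.

By (11), each $\nabla H_i$ now has a fixed direction, and these $m$ directions are linearly independent. After a linear change of variables, each $H_i$ is a function of the $i$th variable alone. These functions are entire and injective, hence affine. This completes Case A.

### Case B: some variable is isolated

Renumber so that the isolated variables are $z_1,\dots,z_d$, where $d\ge1$, and $H_k=h_k(z_k)$ for $k\le d$. If $d=m$, then $H$ is trivial and we are done. Otherwise put $n=m-d$ and $\Omega'=\Omega_1\times\dots\times\Omega_d$. By (8), $\Omega=\Omega'\times\mathbb C^n$. Write

$$H(t,y)=\bigl(h_1(t_1),\dots,h_d(t_d),\,G_t(y)\bigr).$$

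Each $G_t:\mathbb C^n\to\mathbb C^n$ is injective and entire.

Let $E$ be the set of $t\in\Omega'$ such that $\prod_{k\le d}p_k(t_k)>0$ and (3) holds for a.e. $y$. It has positive measure. For $t\in E$, the block triangular form of $M$ gives

$$\prod_{k>d}p_k(z_k)=c(t)\,|\det G_t'(y)|^2\prod_{i>d}q_i(H_i(t,y))\qquad\text{for a.e. }y. \tag{13}$$

The constant $c(t)$ is positive, because the left side does not vanish a.e. Absorb it into $q_m$. The induction hypothesis shows that $G_t$ is affine for $t\in E$. The second $y$-derivatives of $G_t$ are holomorphic in $t$, so $G_t$ is affine for every $t\in\Omega'$.

In particular, $G_t$ is onto. Let $\mu$ and $\nu$ be the probability measures on $\mathbb C^n$ with densities proportional to $\prod_{k>d}p_k$ and $\prod_{i>d}q_i$. By (13), $G_t$ carries $\mu$ to $\nu$ for every $t\in E$. Fix $t_0\in E$. For $t\in E$, the map $G_{t_0}^{-1}\circ G_t$ then belongs to the group $\Gamma$ of complex affine maps preserving $\mu$.

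This group is compact. To see this, let $\vec{\mathtt y}$ have distribution $\mu$, and suppose that $T_j\in\Gamma$ have coefficient norms $\|T_j\|\to\infty$. Then $T_j(\vec{\mathtt y})/\|T_j\|\to0$ in probability. A limit point of $T_j/\|T_j\|$ would be a nonzero affine map vanishing $\mu$-almost everywhere, which is impossible since $\mu$ has a density. So $\Gamma$ is bounded. A limit of elements of $\Gamma$ preserves $\mu$ and is therefore invertible, so $\Gamma$ is also closed.

Averaging over $\Gamma$ yields a fixed point and an invariant Hermitian inner product. In suitable affine coordinates, $\Gamma$ thus consists of unitary matrices. In these coordinates write

$$G_{t_0}^{-1}(G_t(y))=V(t)y+\tau(t),$$

with $V$ and $\tau$ holomorphic. The real analytic identities $\tau=0$ and $V^*V=I$ hold on $E$, and hence on $\Omega'$. Therefore $\overline V=(V^T)^{-1}$ is holomorphic, and $V$ is constant.

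It follows that $G_t$ does not depend on $t$. Injectivity of $H$ now implies injectivity of each $h_k$, and (7) is proved. ∎

*Proof of Theorem 1.* Let $p_k$ and $q_i$ be finite Borel densities of the absolutely continuous parts of the distributions of $\mathtt s_k$ and $H_i(\vec{\mathtt s})$. Since $\mathtt s_k$ is planar, $p_k$ defines a nonzero measure, and its support lies in $\Omega_k$.

The absolutely continuous part of a product measure is the product of the absolutely continuous parts of its factors. The diffeomorphism $H:\Omega\to H(\Omega)$ preserves the Lebesgue decomposition. Hence (3) holds, and Lemma 5 gives (7).

If two components of $H$ depend on $z_k$, then $k>d$ and the corresponding column of $A$ has two nonzero entries. By (L1), $\mathtt s_k$ is complex normal. ∎
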